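# Exact Relaxation of Optimal Control Problems for Tree-Shaped District Heating Networks with Generic Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal control of a tree-shaped district heating network is studied without discretizing the transport equations. The control is the supply temperature, which lies between two bounds. The return temperature is fixed, and heat losses are allowed provided they cannot cool the water to that temperature. For a residual set of continuous demands, the closure of the solution set is determined exactly. The same description holds for every admissible demand if vanishing perturbations of the demand are allowed. In the weak topology it amounts to replacing the node equations by their convex hull, so that perfect mixing can be lost. For weakly continuous costs and the same residual set, the upwind discretizations converge to this convexified problem. In an example with two pipes the linear fuel cost has no minimizer. With a quadratic tracking term and a long horizon, the discrete optimal values of this example stay strictly below the infimum of the continuous problem.

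## 1. Introduction

The pipes of a district heating network store heat, and an operator can use this storage by varying the supply temperature. The consumers react by adjusting their flows, and the flows determine when the heat arrives. The control therefore acts through many delays, all of which depend on the state.

Such problems are usually discretized in space and then optimized; cf., e.g., [8, 12]. Jäkle, Reichle and Volkwein [6] proved that the resulting differential-algebraic equation (DAE) on a tree admits optimal controls in $L^2$, provided that its solutions exist on the whole horizon. This leaves open what becomes of these controls when the mesh is refined. For continuous models, Linn [9] studied solvability on networks without loops. Borsche, Eimer, Garavello and Rossi [2] proved well-posedness and obtained optimal controls in special situations. Convex relaxations of the products of flow and temperature serve as computational approximations in [4, 7]. To our knowledge, the limits of minimizing sequences and of discrete optimal states have not been identified.

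We consider the problem

$$
\min\ J(u)=\int_0^{t_f}L(t,q,\theta)\,dt+\sum_v\int_0^{t_f}\!\!\int_0^{V_v}\ell_v(t,x,T_v)\,dx\,dt \tag{P}
$$

over measurable $u:[0,t_f]\to[a,b]$. For all pipes $v$ and consumers $k$ the constraints are

$$
\partial_tT_v+q_v\partial_xT_v=-\kappa_v(T_v-T_e),\qquad T_v(0,\cdot)=T_v^0, \tag{1.1a}
$$

$$
T_v(t,0)=\theta_{v^-}(t),\qquad T_v(t,V_v)=\theta_v(t),\qquad \theta_0=u, \tag{1.1b}
$$

$$
q_k\theta_k=Q_k. \tag{1.1c}
$$

Here $q$ denotes the flows, $\theta$ the node temperatures and $Q$ the demands. The integrands are bounded Carathéodory functions. Pipes, junctions and consumers are modelled as in [6]. As in [12], the supply temperature is the control and the return network has constant temperature.

Under Assumption 2.1 below we obtain the following results.

(i) For a dense $G_\delta$ set of demands, the closure of the solution set consists exactly of the Young measures that satisfy (1.1c) and one marginal condition per pipe (Theorem 3.6). This gives the relaxation of (P) for all costs at once. The result holds for every admissible demand if vanishing perturbations of it are allowed.

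(ii) For the same demands, the weak closure is obtained by convexifying the node equations (Theorem 4.1). It is strictly larger than the solution set exactly when there are at least two consumers and water from the plant reaches one of them before $t_f$. For weakly continuous costs, the upwind discretizations converge to the convexified problem (Theorem 4.2).

(iii) Optimal controls can fail to exist for the linear fuel cost and constant demands (Theorem 5.1). With a tracking term of the type used in [6], discretizing before optimizing can give a wrong optimal value in the limit (Theorem 5.2).

The mechanism is simple. Hot water arriving at a consumer throttles the flow in that branch. By timing its output against these changes, one plant can send hot water mainly into one branch and cold water mainly into another.

The closest mathematical theory is the relaxation of delayed controls. For constant delays, Rosenblueth and Vinter [13] showed that matching marginals do not suffice for approximability; see also [14, 16]. In (P) they suffice, although there is only one control and there may be more delays than independent flows. Our proof uses hyperfiniteness [3], Maharam's extension [10], Lipschitz truncation [1] and Fort's category argument [5]. The idea of matching a fixed fraction on each of many scales comes from the theory of Kakutani equivalence [11].

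Section 2 treats the state equations, Section 3 the relaxed problem and Section 4 the refinement of the mesh. The examples are given in Section 5. The two main constructions are carried out in Sections A and B.

## 2. Global solvability of the state equations

Let $I=[0,t_f]$. The network is a finite tree whose root $0$ is the plant. The other nodes form the set $\mathcal V$, and pipe $v$ leads from the parent $v^-$ to $v$. The leaves $k\in\mathcal L$ are the consumers, and $\mathcal L_v$ is the set of consumers supplied through $v$. Conservation of mass is built into the notation: for every $\mathsf q\in\mathbb R^{\mathcal L}$ we write

$$
\mathsf q_v=\sum_{k\in\mathcal L_v}\mathsf q_k .
$$

Lengths and velocities are scaled so that $V_v>0$ is the heat capacity of a pipe and $q_vT_v$ is a heat flux. Temperatures are measured from the return temperature. The thermal power of the plant is thus $q_0u$. Pressure drops are functions of $q$ and can be included in $L$.

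The following hypothesis is in force throughout.

**Assumption 2.1.**

1) Every node in $\mathcal V\setminus\mathcal L$ has at least two children.
2) We have $T_e\le0<a<b$ and $\kappa_v\ge0$. The $T_v^0$ are measurable with values in $[a,b]$.
3) Numbers $0<q_-<q_+$ are fixed such that, with $\tau_v=V_v/(|\mathcal L_v|q_-)$,
$$
\theta_*:=T_e+(a-T_e)\exp\Big(-\max_{k\in\mathcal L}\sum_{v\in\mathcal V:\,k\in\mathcal L_v}\kappa_v\tau_v\Big)>0 .
$$

The *admissible demands* form the open set

$$
\mathcal Q=\{Q\in C(I;\mathbb R^{\mathcal L})\mid bq_-<Q_k(t)<\theta_*q_+\text{ for all }k,t\}.
$$

Without heat losses, every positive continuous demand is admissible for suitable $q_\pm$.

A *flow* is an element of $\mathcal F=L^\infty(I;[q_-,q_+]^{\mathcal L})$. For a flow $q$ we define

$$
M_v(t)=\int_0^tq_v\,ds,\qquad I_v=\{t\in I\mid M_v(t)+V_v\le M_v(t_f)\},\qquad f_v(t)=M_v^{-1}(M_v(t)+V_v).
$$

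Water entering pipe $v$ at time $t\in I_v$ leaves it at time $f_v(t)$. The map $f_v$ is increasing, preserves the *mass* $q_v\,dt$, and is bi-Lipschitz with constant $\Lambda=q_+/q_-$. Objects belonging to flows $q^j$, $\bar q$ or $\tilde q$ are marked accordingly.

Put $w_v(t,\vartheta)=e^{\kappa_vt}(\vartheta-T_e)$ and $W_v^0=T_v^0-T_e$. The substitution $W=w_v(t,T_v)$ turns (1.1a) into $\partial_tW+q_v\partial_xW=0$. For this equation, an initial value $W^0$ and an inlet value $g$ produce the outlet value $h$ given by

$$
h(t)=W^0(V_v-M_v(t))\ \text{ if }M_v(t)<V_v,\qquad h(f_v(t))=g(t)\ \text{ for }t\in I_v. \tag{2.1}
$$

Hence every flow $q$ and control $u$ determine node temperatures $\theta[q,u]$ through (1.1a) and (1.1b). They lie in $[\theta_*,b]$, because $\tau_v$ bounds the transit time. A *solution* of (1.1) is a pair $(q,\theta[q,u])$ with $q\in\mathcal F$ that satisfies (1.1c).

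The upwind discretization with $N$ cells per pipe is the DAE

$$
\dot T_{v,i}=-\frac{Nq_v}{V_v}(T_{v,i}-T_{v,i-1})-\kappa_v(T_{v,i}-T_e),\qquad i=1,\dots,N, \tag{2.2}
$$

together with $T_{v,0}=\theta_{v^-}$, $T_{v,N}=\theta_v$, $\theta_0=u$ and (1.1c). The initial values are cell averages, and $(T_{v,i})_i$ is identified with a step function of $x$. The symbol $\rightharpoonup$ denotes weak convergence in $L^2$.

**Lemma 2.2.** Let $q^j\rightharpoonup q$ in $\mathcal F$ and $v\in\mathcal V$.

1) For bounded measurable $\varphi$ we have $1_{I_v^j}\,\varphi\circ f_v^j\to1_{I_v}\,\varphi\circ f_v$ in $L^1$.
2) Let $W^j$ solve $\partial_tW+q_v^j\partial_xW=0$, either exactly or by the upwind scheme with $N_j\to\infty$ cells. Suppose that the initial value is fixed and bounded and that the inlet values $g^j$ are uniformly bounded. Let $h^j$ be the outlet values, and let $(W,h)$ be the exact solution for $(q,g)$.
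   - If $q_v^jg^j\rightharpoonup q_vg$, then $W^j\rightharpoonup W$ and $q_v^jh^j\rightharpoonup q_vh$.
   - If $g^j\to g$ in $L^2$, then $W^j\to W$ and $h^j\to h$ in $L^2$.

*Proof.* Since $M_v^j\to M_v$ uniformly, 1) holds for continuous $\varphi$. The general case follows by density and the uniform bi-Lipschitz bound.

For smooth $\varphi$, the moments $m^j_\varphi=\int W^j\varphi\,dx$ satisfy

$$
\dot m^j_\varphi=q_v^j\big(m^j_{\varphi'}+g^j\varphi(0)-h^j\varphi(V_v)\big)+o(1).
$$

In the discrete case this follows from summation by parts. The moments are thus uniformly Lipschitz, and they converge uniformly along any subsequence on which $W^j$ and $q_v^jh^j$ converge weakly. The limit identity is the weak form of the transport problem for $(q,g)$. In the time variable $M_v(t)$ this problem has constant speed, so its solution and outlet value are unique. This proves the first claim in 2).

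Let $\hat h^j$ be the outlet value for the squared data. Exact and upwind values are averages of the data, so $(h^j)^2\le\hat h^j$. If $g^j\to g$ in $L^2$, the first claim gives

$$
\int_I q_v^j(h^j-h)^2\,dt\le\int_I q_v^j\big(\hat h^j-2h^jh+h^2\big)\,dt\to0 .
$$

The argument for $W^j$ is the same. ∎

**Theorem 2.3.** Let $u$ be a control, and let $Q$ be measurable with $bq_-\le Q_k\le\theta_*q_+$. Then (1.1) and (2.2) have unique solutions on $I$, with flows in $\mathcal F$ and temperatures in $[\theta_*,b]$. For fixed $u$, the solution of (1.1) depends continuously on $Q$ in the $L^2$ norms, and it is the $L^2$ limit of the solutions of (2.2) as $N\to\infty$.

*Proof.* Suppose that the solution is known on $[0,t_0]$, and put $\tau=\min_kV_k/q_+$. For any continuation of the flow and $t\in[t_0,t_0+\tau]$ we have $\theta_k(t)=\Theta(t,m(t))$, where

$$
m(t)=\int_{t_0}^tq_k\,ds,\qquad\Theta(t,m)=T_e+e^{-\kappa_k(t-t_0)}\big(T_k(t_0,V_k-m)-T_e\big).
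$$

This remains true if $\Theta$ is truncated to $[\theta_*,b]$. We extend $\Theta$ by $b$ for $m>V_k$, and $Q_k$ by an admissible constant for $t>t_f$. With $D(t)=\int_{t_0}^tQ_k\,ds$, equation (1.1c) holds if and only if $y=D\circ m^{-1}$ solves

$$
y'(m)=\Theta(D^{-1}(y),m),\qquad y(0)=0 .
$$

The right-hand side is bounded, measurable in $m$ and Lipschitz in $y$. Carathéodory's theorem [15, Appendix C] yields a unique solution, and $q_k=Q_k/\Theta$ lies in $[q_-,q_+]$. Finitely many such steps cover $I$.

In (2.2) we insert $q_k=Q_k/\theta_k$, with $\theta_k$ truncated to $[\theta_*,b]$. For every flow, the constant $b$ is a supersolution. A stationary subsolution is obtained by starting with $a$ at the plant and dividing $T-T_e$ by $1+\kappa_v\tau_v/N$ in each cell. Its values lie in $[\theta_*,a]$. Hence the Carathéodory solution is global and the truncation is inactive.

For both convergence statements, take a subsequence with $q^j\rightharpoonup q$. Lemma 2.2, applied from the root downwards, gives $\theta^j\to\theta[q,u]$ and convergence of the pipe temperatures in $L^2$. By (1.1c) the flows converge strongly and the limit is a solution. Uniqueness completes the proof. ∎

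## 3. The relaxed optimization problem

### 3.1. The closure of the solution set

Solutions take values in

$$
Z=[q_-,q_+]^{\mathcal L}\times[a,b]\times[\theta_*,b]^{\mathcal V},
$$

whose points are written as $\mathsf z=(\mathsf q,\vartheta)$. Let $\mathcal Y$ be the compact metrizable space of Young measures, that is, of measurable families $\pi=(\pi_t)_{t\in I}$ of probability measures on $Z$. Convergence in $\mathcal Y$ means convergence of $\int_I\langle\pi_t,\psi(t,\cdot)\rangle\,dt$ for all continuous $\psi$, or equivalently for all bounded Carathéodory functions $\psi$; see [17, Chapter IV]. A function $z:I\to Z$ is identified with $(\delta_{z(t)})_t$.

For $\pi\in\mathcal Y$, the *mean flow* is $\bar q(t)=\langle\pi_t,\mathsf q\rangle$. The water entering and leaving pipe $v$ has the laws

$$
\langle\nu^{\rm in}_{v,t},\psi\rangle=\frac{\langle\pi_t,\mathsf q_v\,\psi(w_v(t,\vartheta_{v^-}))\rangle}{\bar q_v(t)},\qquad
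\langle\nu^{\rm out}_{v,t},\psi\rangle=\frac{\langle\pi_t,\mathsf q_v\,\psi(w_v(t,\vartheta_v))\rangle}{\bar q_v(t)} .
$$

**Definition 3.1.** We call $\pi$ a *relaxed solution* for $Q\in\mathcal Q$ if, for almost all $t$,

- (R1) $\mathsf q_k\vartheta_k=Q_k(t)$ holds $\pi_t$-almost surely for all $k\in\mathcal L$;
- (R2) for all $v\in\mathcal V$ we have $\nu^{\rm out}_{v,t}=\delta_{W_v^0(V_v-\bar M_v(t))}$ if $\bar M_v(t)<V_v$, and $\nu^{\rm out}_{v,\bar f_v(t)}=\nu^{\rm in}_{v,t}$ if $t\in\bar I_v$.

Let $\mathcal R(Q)$ be the set of relaxed solutions. Let $\mathcal S(Q)\subset\mathcal R(Q)$ be the set of solutions of (1.1) for all controls.

Transporting $\nu^{\rm in}_{v,t}$ and $\delta_{W_v^0(x)}$ along the characteristics of $\bar q_v$ gives laws $\nu_{v,t,x}$ inside the pipe. The cost extends to relaxed solutions by

$$
\bar J(\pi)=\int_I\langle\pi_t,L(t,\cdot)\rangle\,dt+\sum_v\int_I\int_0^{V_v}\!\!\int\ell_v(t,x,T_e+e^{-\kappa_vt}w)\,\nu_{v,t,x}(dw)\,dx\,dt .
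$$

**Lemma 3.2.** If $Q^j\to Q$ in $\mathcal Q$, $\pi^j\in\mathcal R(Q^j)$ and $\pi^j\to\pi$, then $\pi\in\mathcal R(Q)$ and $\bar J(\pi^j)\to\bar J(\pi)$.

*Proof.* Testing with $|\mathsf q_k\vartheta_k-Q_k(t)|$ gives (R1). Condition (R2) says that, for every continuous $\psi$, the functions $g=\langle\nu_v^{\rm in},\psi\rangle$ and $h=\langle\nu_v^{\rm out},\psi\rangle$ satisfy (2.1) for the mean flow and the initial value $\psi(W_v^0)$. By the definition of these laws, $\bar q_v^jg^j\rightharpoonup\bar q_vg$ and $\bar q_v^jh^j\rightharpoonup\bar q_vh$. Lemma 2.2 gives (R2) and the convergence of the Young measures $\nu^j_{v,t,x}$, hence also that of $\bar J$. ∎

The difficulty lies in the converse. Water cannot overtake in a pipe, so the order of hot and cold portions at one time is tied to their order at many other times. The next lemma shows that a small change of the flow removes this restriction. We denote the symmetric group by $S_n$. The proof is given in Section A.

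**Lemma 3.3.** Let $q\in\mathcal F$, and let $\sigma_v:I\to S_n$, $v\in\mathcal V$, be measurable. Then there are flows $q^j\to q$ in $L^1$, maps $g^j:I\to S_n$, and partitions of $I$ into intervals, called *cells*, with mesh size tending to zero, such that:

1) $q^j$ and $g^j$ are constant on cells;
2) for every $v$ and all $t\in I_v^j$ outside a set of measure $o(1)$, the map $f_v^j$ sends the cell containing $t$ onto a cell, and $g^j(f_v^j(t))=\sigma_v(t)\,g^j(t)$.

In Section B we deduce the following approximation result.

**Lemma 3.4.** For every $\pi\in\mathcal R(Q)$ there are flows $q^j$ and controls $u^j$ with $(q^j,\theta[q^j,u^j])\to\pi$ in $\mathcal Y$.

By (R1), these pairs satisfy (1.1c) up to an error that vanishes in $L^1$. This error can be made uniformly small.

**Lemma 3.5.** Let $Q\in\mathcal Q$ and $\theta^j=\theta[q^j,u^j]$, and suppose that $q_k^j\theta_k^j\to Q_k$ in $L^1$ for all $k$. Then there are flows $\tilde q^j$, with $\tilde\theta^j=\theta[\tilde q^j,u^j]$, such that $\tilde q_k^j\tilde\theta_k^j\to Q_k$ in $L^\infty$ and $(\tilde q^j,\tilde\theta^j)=(q^j,\theta^j)$ outside a set of measure $o(1)$.

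*Proof.* We omit the index $j$. Suppose first that $\tilde M_k=M_k$ for all $k$ outside a set of measure $o(1)$. Then $\tilde q=q$ almost everywhere outside this set. If $\tilde M_v=M_v$ at both $t$ and $f_v(t)$, then $\tilde f_v(t)=f_v(t)$. By (2.1), the bi-Lipschitz bound and induction from the root, $\tilde\theta=\theta$ outside a set of measure $o(1)$. In particular, such a modification preserves the hypothesis.

It therefore suffices to make the error uniformly small on one interval $[t_0,t_1]$ of length at most $\min_kV_k/q_+$, by a modification of this kind which leaves $[0,t_0]$ unchanged. Finitely many repetitions then prove the lemma.

For each $k$ put

$$
R(t)=\int_{t_0}^t(q_k\theta_k-Q_k)\,ds,\qquad\lambda=\|\dot R\|_{L^1(t_0,t_1)}^{1/2}=o(1).
$$

Let $G$ be the set of $t\in[t_0,t_1]$ with $|R(t)-R(s)|\le\lambda|t-s|$ for all $s\in[t_0,t_1]$. By the Hardy–Littlewood maximal inequality its complement has measure $O(\lambda)$. Once $\lambda\le t_1-t_0$, the function $R$ is $\lambda$-Lipschitz on $G\cup\{t_0,t_1\}$. Let $\tilde R$ be a $\lambda$-Lipschitz extension from this set, and define $s(t)$ by

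$$
\int_{t_0}^{s(t)}q_k\theta_k=\int_{t_0}^tQ_k+\tilde R(t).
$$

For large $j$, $s$ is an increasing bi-Lipschitz map of $[t_0,t_1]$ onto itself. It satisfies $s(t)=t$ on $G$ and $|s(t)-t|=O(\lambda)$ everywhere. Set $\tilde M_k=M_k\circ s$ on $[t_0,t_1]$ and $\tilde M_k=M_k$ elsewhere. Then

$$
|\tilde q_k(t)\,\theta_k(s(t))-Q_k(t)|\le\lambda .
$$

The strict inequalities defining $\mathcal Q$ show that $\tilde q\in\mathcal F$ for large $j$. The water now delivered at time $t$ was in pipe $k$ at time $t_0$, and it was formerly delivered at time $s(t)$. Thus

$$
\tilde\theta_k(t)-T_e=e^{-\kappa_k(t-s(t))}\big(\theta_k(s(t))-T_e\big),
$$

and $\tilde q_k\tilde\theta_k-Q_k=O(\lambda)$ on $[t_0,t_1]$. ∎

We can now state the main result.

**Theorem 3.6.** Let Assumption 2.1 hold.

1) For every $Q\in\mathcal Q$, the set $\mathcal R(Q)$ is compact. It consists exactly of the limits of sequences $z^j\in\mathcal S(Q^j)$ with $Q^j\to Q$ in $\mathcal Q$.
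2) There is a dense $G_\delta$ set $\mathcal Q_0\subset\mathcal Q$ such that $\overline{\mathcal S(Q)}=\mathcal R(Q)$ for all $Q\in\mathcal Q_0$.

*Proof.* Compactness and one inclusion in 1) follow from Lemma 3.2. Let $\pi\in\mathcal R(Q)$. Lemmas 3.4 and 3.5 give solutions of (1.1) that converge to $\pi$, with measurable demands $\tilde Q^j\to Q$ in $L^\infty$. Mollifying $\tilde Q^j-Q$ does not increase its $L^\infty$ norm. By Theorem 2.3, a sufficiently fine mollification changes the solution for $u^j$ by at most $1/j$ in $L^2$. This proves 1).

Let $O$ run through a countable base of $\mathcal Y$. By Theorem 2.3, the set

$$
A_O=\{Q\in\mathcal Q\mid\mathcal S(Q)\cap O\ne\emptyset\}
$$

is open, so its boundary is closed and nowhere dense. By Baire's theorem, $\mathcal Q_0=\mathcal Q\setminus\bigcup_O\partial A_O$ is a dense $G_\delta$ set. If $Q\in\mathcal Q_0$ and $\mathcal R(Q)$ meets $O$, then $Q\in\overline{A_O}$ by 1), and hence $Q\in A_O$. This proves 2). ∎

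### 3.2. Existence of relaxed optimal solutions

We write $J(u;Q)$ to indicate the demand.

**Theorem 3.7.** For every $Q\in\mathcal Q$, the cost $\bar J$ attains its minimum on $\mathcal R(Q)$, and

$$
\min_{\mathcal R(Q)}\bar J=\lim_{\delta\downarrow0}\ \inf\{J(u;Q')\mid u\text{ a control},\ Q'\in\mathcal Q,\ \|Q'-Q\|_\infty\le\delta\}.
$$

For $Q\in\mathcal Q_0$ this minimum equals the infimum of (P), and the minimizers of $\bar J$ are exactly the limits of minimizing sequences of (P).

*Proof.* Combine Theorem 3.6 with the compactness of $\mathcal Y$ and the continuity statement of Lemma 3.2. ∎

## 4. Network optimization under mesh refinement

A *state* consists of a flow $q$ and bounded solutions $T_v$ of (1.1a) with arbitrary inlet temperatures. We include in it the heat fluxes

$$
F=\big(q_vT_v(\cdot,0),\ q_vT_v(\cdot,V_v)\big)_{v\in\mathcal V},
$$

and we use weak convergence of $(q,T,F)$. A state is *exact* if it comes from a solution of (1.1).

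For a flow $q$ let $\theta^a=\theta[q,a]$ and $\theta^b=\theta[q,b]$. These temperatures differ at a node precisely when the water there comes from the plant. Put

$$
\Xi(\mathsf z)=\big(\mathsf q,(\mathsf q_v\vartheta_{v^-},\,\mathsf q_v\vartheta_v)_{v\in\mathcal V}\big),
$$

$$
G_q(t)=\big\{\Xi(\mathsf z)\ \big|\ \mathsf z\in Z,\ \theta^a(t)\le\vartheta\le\theta^b(t),\ \mathsf q_k\vartheta_k=Q_k(t)\text{ for }k\in\mathcal L\big\}.
$$

A state is exact if and only if $(q,F)(t)\in G_q(t)$ for almost all $t$. Let $\mathcal C(Q)$ be the set of states that satisfy the *convexified node equations*

$$
(q,F)(t)\in\operatorname{conv}G_q(t)\quad\text{for almost all }t. \tag{4.1}
$$

The *mean state* of a relaxed solution $\pi$ has $(q,F)(t)=\langle\pi_t,\Xi\rangle$, and its pipe temperatures are given by the means of $\nu_{v,t,x}$. By the proof of Lemma 3.2 it depends continuously on $\pi$.

Let $t_*$ be the first time at which water from the plant reaches a consumer under the control $u\equiv a$. We put $t_*=t_f$ if this does not happen.

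**Theorem 4.1.** Let $Q\in\mathcal Q$.

1) $\mathcal C(Q)$ is the set of mean states of relaxed solutions. It is weakly compact, and for $Q\in\mathcal Q_0$ it is the weak closure of the exact states.
2) If $|\mathcal L|=1$ or $t_*=t_f$, every state in $\mathcal C(Q)$ is exact. Otherwise $\mathcal C(Q)$ contains a state in which two pipes leaving the same node have different inlet temperatures on a time interval.

*Proof.* 1) Let $\pi\in\mathcal R(Q)$. By (R2) and induction from the root, $\theta^a(t)\le\vartheta\le\theta^b(t)$ holds $\pi_t$-almost surely, where the bounds belong to $\bar q$. This gives (4.1).

Conversely, take a state in $\mathcal C(Q)$. After inserting $\mathsf q_k=Q_k/\vartheta_k$, the map $\Xi$ is separately affine in the variables $1/\vartheta_k$, $k\in\mathcal L$, and $\vartheta_v$, $v\notin\mathcal L$. Thus $\operatorname{conv}G_q(t)$ is spanned by the images of the finitely many points with $\vartheta_v\in\{\theta_v^a(t),\theta_v^b(t)\}$ for all $v$. A measurable choice of weights on these points gives $\pi$ satisfying (R1) and $\langle\pi_t,\Xi\rangle=(q,F)(t)$.

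By (2.1), the laws $\nu^{\rm in}_{v,t}$ and $\nu^{\rm out}_{v,f_v(t)}$ are carried by the same set of at most two points and have the same mean. Hence they coincide. For $M_v(t)<V_v$, both $\theta_v^a(t)$ and $\theta_v^b(t)$ equal the temperature of the initial water. So (R2) holds. The remaining claims follow from Theorem 3.6.

2) If $|\mathcal L|=1$, there is a single pipe. Then $G_q(t)$ is a trapezoid, possibly degenerate, and hence convex.

For any state in $\mathcal C(Q)$ we have $q_k\theta_k^a=Q_k$ until water from the plant reaches a consumer. Up to that time, $q$ is the flow for $u\equiv a$ by uniqueness. If $t_*=t_f$, it follows that $\mathsf q$ is constant on $G_q(t)$ for almost all $t$, and $G_q(t)$ is again convex.

In the remaining case, take the exact state for $u\equiv(a+b)/2$ and a consumer $k$ that is reached before $t_f$. Its parent $p$ has another child. Near $t_f$, the temperatures $\theta_k$ and $\theta_p$ stay away from their bounds $\theta^a$ and $\theta^b$. For small $\varepsilon>0$, average $\Xi$ over the two points

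$$
\mathsf q_k=q_k\pm\varepsilon,\qquad\vartheta_k=Q_k/\mathsf q_k,\qquad\vartheta_p=\theta_p\pm\varepsilon-\varepsilon^2/q_p,
$$

with all other coordinates unchanged. The flows and all outlet fluxes stay the same, but the inlet temperature of pipe $k$ now exceeds that of its siblings by $\varepsilon^2/q_k$. We use the new inlet values on a final interval shorter than all transit times. They do not reach any outlet, so the resulting state lies in $\mathcal C(Q)$. ∎

Let $\Phi$ be a cost that is continuous along weakly convergent sequences of states. The main example is the fuel cost with a bounded price $\omega$,

$$
\Phi=\int_I\omega(t)\sum_{v^-=0}q_v(t)\,T_v(t,0)\,dt . \tag{4.2}
$$

Denote by $\Phi_N$ the infimum of $\Phi$ subject to (2.2), and by $\Phi_\infty$ its infimum over the exact states. Since (2.2) is affine in $u$, the infimum $\Phi_N$ is attained, by the argument of [6, Section 3].

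**Theorem 4.2.** Let $Q\in\mathcal Q$. Every weak limit of solutions of (2.2), with $N\to\infty$ and arbitrary controls, belongs to $\mathcal C(Q)$. Moreover,

$$
\min_{\mathcal C(Q)}\Phi\le\liminf_{N\to\infty}\Phi_N\le\limsup_{N\to\infty}\Phi_N\le\Phi_\infty .
$$

For $Q\in\mathcal Q_0$ all four numbers agree. Whenever they agree, every weak accumulation point of discrete optimal states minimizes $\Phi$ on $\mathcal C(Q)$.

*Proof.* Along a subsequence, $(q^N,\theta^N)$ converges to some $\pi\in\mathcal Y$ satisfying (R1). Let $q$ be its mean flow. By monotonicity of the scheme, $\theta^N$ lies between the discrete temperatures for the flow $q^N$ and the controls $a$ and $b$. By Lemma 2.2 these bounds converge strongly to $\theta[q,a]$ and $\theta[q,b]$. Therefore the weak limit $\langle\pi_t,\Xi\rangle$ of $(q^N,F^N)$ satisfies (4.1). Lemma 2.2 also gives (1.1a) with these boundary fluxes.

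This proves the first claim and the first inequality. The last inequality follows from Theorem 2.3, and the equality for $Q\in\mathcal Q_0$ from Theorem 4.1. The final claim follows from the continuity of $\Phi$. ∎

**Remark 4.3.**

1) If $|\mathcal L|=1$ or $t_*=t_f$, Theorem 4.1 shows that $\Phi$ has an ordinary optimal control for every $Q\in\mathcal Q$.
2) In general $\mathcal Q_0$ cannot be replaced by $\mathcal Q$. Suppose that the network consists of two identical pipes with identical data and that $t_*<t_f$. All exact states and their weak limits are symmetric, but the state constructed in Theorem 4.1-2) is not. ◊

## 5. Examples

Two pipes lead directly from the plant to two consumers. Let $t_f\ge10$ and

$$
\kappa_v=T_e=0,\quad a=1,\quad b=2,\quad T_v^0=1,\quad Q_1=Q_2=1,\quad V_1=2,\quad V_2=2t_f .
$$

We take $q_-=1/4$ and $q_+=2$. Consumer 2 receives only initial water, so $q_2=1$. The price is

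$$
\omega(t)=\begin{cases}5+15(1-t)^2,&t\in[0,1],\\ 50+(2t-7)^2,&t\in[2,4],\\ 120&\text{elsewhere in }I.\end{cases}
$$

### 5.1. Example 1: Linear fuel cost

**Theorem 5.1.** For these data the fuel cost (4.2) has no optimal control. We have $\Phi_N\to\Phi_\infty$, and the discrete optimal states converge weakly. For $2<t<7/2$ their limit has inlet temperature $3/2$ in pipe 1 and $4/3$ in pipe 2.

*Proof.* Let $\pi\in\mathcal R(Q)$. We use the variable $m=\bar M_1(t)\in[0,m_f]$ and write $\mathbb E_m$ for the expectation under $\mathsf q_1\pi_t/\bar q_1$. Put

$$
\xi(m)=\mathbb E_m[\vartheta_0-1],\qquad h(m)=\mathbb E_m[\vartheta_1-1],
$$

$$
\chi(m)=\mathbb E_m[(\vartheta_0-1)(\vartheta_1-1)]\ge0,\qquad\hat\chi(m)=\mathbb E_m[(2-\vartheta_0)(2-\vartheta_1)]\ge0,
$$

and $\xi(m)=0$ for $m<0$. Then $\hat\chi=1-\xi-h+\chi$. Condition (R2) gives $h(m)=\xi(m-2)$, and (R1) gives $t'(m)=1+h(m)$. In particular $t(m)=m$ on $[0,2]$, and $m_f\ge6$.

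Write $\hat\omega(m)=\omega(t(m))$, extended by zero beyond $m_f$. Since $\mathsf q_1+1=\mathsf q_1(1+\vartheta_1)$, we obtain

$$
\Phi-2\int_I\omega\,dt=\int_0^{m_f}\hat\omega\,(2\xi+\chi-h)\,dm
=\int_0^{m_f}\Big[\big(2\hat\omega(m)-\hat\omega(m+2)\big)\xi+\hat\omega\chi\Big]dm. \tag{5.1}
$$

Where $t(m)>4$, the last integrand is at least $120\,\xi$.

Let $\Delta(t)=120-2\omega(t)\in[2,20]$ on $[2,4]$, and $\Delta=0$ elsewhere. Where $2<t(m)<4$, we have $\hat\omega(m+2)=120$, and the integrand equals

$$
-\Delta\xi+\hat\omega\chi=-\Delta(1+h)+2\Delta h+(\hat\omega-\Delta)\chi+\Delta\hat\chi .
$$

The first term integrates to the constant $-\int_2^4\Delta\,dt$. The last two terms are at least $2(\chi+\hat\chi)$. Shifting the second term by $2$ and adding the part $m\le2$ of (5.1) gives

$$
\int_0^2\big[2\omega(m)-(\omega-2\Delta)(t(m+2))\big]\,\xi(m)\,dm .
$$

On $(1,2)$ the bracket is at least $120$. On $[0,1]$ put $y(m)=\int_0^m(\xi-\tfrac12)$. Then $t(m+2)=2+\tfrac32m+y\le4$, and the bracket equals $-15(m-1)^2-60(m-1)y-20y^2$. Integration by parts shows that the integral over $[0,1]$ is

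$$
-\tfrac52+20\int_0^1y^2\,dm-\tfrac{20}3\,y(1)^3 .
$$

Since $|y'|\le\frac12$, we have $|y(1)|^3\le\frac32\int_0^1y^2\,dm$. With $\Phi_*=2\int_I\omega\,dt-\int_2^4\Delta\,dt-\frac52$ we arrive at

$$
\Phi\ge\Phi_*+10\int_0^1y^2\,dm+2\int_{t(m)\in(2,4)}(\chi+\hat\chi)\,dm+120\int_{t(m)\in(1,2)\cup(4,t_f)}\xi\,dm. \tag{5.2}
$$

It follows that (5.1) gives $\Phi=\Phi_*$ exactly when $\chi=0$ and

$$
\xi=\xi^*:=\tfrac12\,1_{[0,1]\cup[2,3]}+1_{(3,7/2]} .
$$

An exact solution has $\chi(m)=\xi(m)\xi(m-2)$, which would equal $1/4$ on $[2,3]$. So no control attains $\Phi_*$.

Let $s$ be the $1$-periodic extension of $1_{[0,1/2)}$, and put

$$
\xi_\varepsilon(m)=s\big(\tfrac m\varepsilon\big)1_{[0,1]}+\Big(1-s\big(\tfrac{m-2}\varepsilon\big)\Big)1_{[2,3]}+1_{(3,7/2]} .
$$

The equations $t'(m)=1+\xi_\varepsilon(m-2)$ and $u(t(m))=1+\xi_\varepsilon(m)$ define a control with $\chi=0$. As $\varepsilon\to0$, we have $\xi_\varepsilon\rightharpoonup\xi^*$, and $t(\cdot)$ converges uniformly. By (5.1) the costs tend to $\Phi_*$.

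Hence $\Phi_\infty=\Phi_*=\min_{\mathcal C(Q)}\Phi$, and the minimizing mean state is unique. Its inlet temperatures are $1+\xi^*$ in pipe 1 and $1+\xi^*\bar q_1$ in pipe 2. For $2<t<7/2$ we have $\xi^*=1/2$ and $\bar q_1=2/3$. Theorem 4.2 finishes the proof. ∎

### 5.2. Example 2: Regularized cost

Let $T^d$ be the temperature of the limit state in Theorem 5.1, and consider

$$
J=\Phi+\frac1{t_f}\sum_{v=1}^2\|T_v-T_v^d\|^2_{L^2(I\times(0,V_v))}.
$$

Let $J_N$ be the optimal value subject to (2.2).

**Theorem 5.2.** There is an absolute constant $C$ such that, for all $t_f\ge10$,

$$
\inf\text{(P)}\ge\Phi_*+\tfrac1{10},\qquad\limsup_{N\to\infty}J_N\le\Phi_*+Ct_f^{-1/2}.
$$

In particular, for large $t_f$ the discrete optimal values do not converge to the infimum of (P).

*Proof.* For an exact solution put $\delta=\Phi-\Phi_*\ge0$ and $d=\min\{u-1,2-u\}$. We have $\chi+\hat\chi\ge d$ and $dt\le2\,dm$, so (5.2) gives $\int_2^4d\,dt\le\delta$. From $(u-\frac43)^2\ge\frac19-\frac23d$ we get

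$$
\int_2^{7/2}\big(u-\tfrac43\big)^2dt\ge\tfrac16-\tfrac23\delta .
$$

The water entering pipe 2 during this period stays there for at least $t_f-4\ge\frac35t_f$ time units. Hence $J\ge\Phi_*+\delta+\frac1{10}-\frac25\delta$, which proves the first inequality.

In the variable $M_v(t)$, the scheme (2.2) for pipe $v$ has constant coefficients. The function $T_{v,i}-1$ is the convolution of $u-1$, extended by zero, with the gamma density $k_{v,i}$ of mean $iV_v/N$ and variance $iV_v^2/N^2$. Chebyshev's inequality gives $0\le\theta_2-1\le4/N$, so $q_2\to1$ uniformly.

Choose $\varepsilon=(t_f/N)^{1/2}$ and $h=k_{1,N}*\xi_\varepsilon$. We define a control for (2.2) by $t'(m)=1+h(m)$ and $u(t(m))=1+\xi_\varepsilon(m)$. Since $\xi_\varepsilon(m)\xi_\varepsilon(m-2)=0$,

$$
\int\xi_\varepsilon h\,dm\le\|h-\xi_\varepsilon(\cdot-2)\|_{L^1}\le2N^{-1/2}\,\mathrm{TV}(\xi_\varepsilon)\le Ct_f^{-1/2}. \tag{5.3}
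$$

The first identity in (5.1) holds with $\chi=\xi_\varepsilon h$, up to an error $o(1)$. The primitives of $\xi_\varepsilon$ and $h$ differ from those of $\xi^*$ and $\xi^*(\cdot-2)$ by at most $C\varepsilon$. Therefore $\limsup_N\Phi\le\Phi_*+Ct_f^{-1/2}$.

In pipe 1 we have $(T_1-T_1^d)^2\le(T_1-1)+(T_1^d-1)$. The integral of the right-hand side is bounded independently of $t_f$ and $N$.

For pipe 2, let $u^d=T_2^d(\cdot,0)$, and let $M_1^d$ belong to the limit state. Put

$$
R(t)=\int_0^{M_1(t)}\xi_\varepsilon\,dm-\int_0^{M_1^d(t)}\xi^*\,dm .
$$

Then $|R|\le C\varepsilon$ and $e:=u-u^d=\dot R+\xi_\varepsilon hq_1$. In the variable $M_2(t)$ this reads $e=R'+r$, with $\|r\|_{L^1}\le Ct_f^{-1/2}+o(1)$ by (5.3). Moreover $|e|\le1$ and $\|e\|_{L^1}\le C$.

The total variation of a gamma density of integer shape is at most $C$ divided by its standard deviation. For $k_{2,i}$ the standard deviation is $\varepsilon\sqrt{2x_i}$, where $x_i=iV_2/N$. Thus

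$$
\|k_{2,i}*e\|_{L^2}^2\le\|e\|_{L^1}\,\mathrm{TV}(k_{2,i})\,\|R\|_\infty+\|r\|_{L^1}\le Cx_i^{-1/2}+Ct_f^{-1/2}+o(1).
$$

Summing with the weights $V_2/N$ gives at most $Ct_f^{1/2}+o(1)$. By Lemma 2.2, the upwind solution with inlet value $u^d$ converges to $T_2^d$ in $L^2$. Division by $t_f$ proves the second inequality. ∎

**Remark 5.3.** The discrete control oscillates on a scale that survives the short pipe but is erased by numerical diffusion in the long one. The gap persists when sufficiently small bounded terms are added to the cost. We do not identify the limit of the discrete problems for such nonlinear costs. ◊

## A. Proof of Lemma 3.3

We use the following consequence of the theorem of Connes, Feldman and Weiss [3]. If a countable amenable group acts on a standard measure space and preserves null sets, then its orbit relation is, up to a null set, an increasing union of Borel equivalence relations with finite classes.

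Given a flow and a partition of $I$, call a cell $K\subset I_v$ *$v$-linked* if $f_v(K)$ is a cell.

**Step 1.** *Let $q$ be a flow that is a step function, and let $\varepsilon>0$. There are arbitrarily fine partitions such that $q$ is constant on cells and, for every $v$, the $v$-linked cells cover $I_v$ up to measure $2\varepsilon$.*

Each $f_v$ has finitely many affine pieces. These pieces generate a countable group $\Gamma$ of affine maps of $\mathbb R$, which is solvable and hence amenable. So there is a Borel subrelation of the orbit relation on $I$, with finite classes, such that $t$ and $f_v(t)$ are equivalent for all $t\in I_v$ outside a set of measure $\varepsilon$.

Select the least point of every class. Up to a null set, $I$ is then a countable disjoint union of sets $\gamma B_l$ with $\gamma\in\Gamma_l$. Here $\Gamma_l\subset\Gamma$ is finite, and $\Gamma_lx$ is the class of $x\in B_l$.

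At the cost of measure $\varepsilon$, we keep only finitely many $B_l$ and replace them by compact subsets. We can arrange that the sets $\gamma B_l$ avoid the following countably many points:

- the fixed points of nontrivial elements of $\Gamma$;
- the endpoints of $I$ and of the $I_v$, and the break points of $q$ and of the $f_v$.

The sets $\gamma B_l$ now have positive distance from each other and from the finitely many points of the second kind. Cover each $B_l$ by those intervals $K$ of a fine grid that meet it. Then the intervals $\gamma K$, $\gamma\in\Gamma_l$, are disjoint and contain no point of the second kind.

Suppose that $x\in B_l\cap K$ and $f_v(\gamma x)=\gamma'x$ with $\gamma,\gamma'\in\Gamma_l$. The affine piece $\alpha$ of $f_v$ on $\gamma K$ satisfies $\alpha\gamma x=\gamma'x$, so $\alpha\gamma=\gamma'$. Hence $f_v(\gamma K)=\gamma'K$. We take the intervals $\gamma K$ as cells and cut the rest of $I$ into short intervals on which $q$ is constant.

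**Step 2.** For a flow $q$ and a measurable $g:I\to S_n$ put

$$
E(q,g)=\sum_v\big|\{t\in I_v\mid g(f_v(t))\ne\sigma_v(t)g(t)\}\big| .
$$

*For every $\varepsilon>0$ there is a pair $(\tilde q,\tilde g)$ with*

$$
\|\tilde q-q\|_{L^1}\le\varepsilon,\qquad E(\tilde q,\tilde g)\le\Big(1-\frac1{n!}\Big)E(q,g)+\varepsilon. \tag{A.1}
$$

By Lemma 2.2, $E$ is continuous in $q$. We may therefore assume that $q$ is a step function with values in $(q_-,q_+)^{\mathcal L}$, and that on each step its components are algebraically independent over $\mathbb Q$. Take a partition from Step 1 whose unlinked cells have small total length. Changing $g$ or $\sigma_v$ on a small set changes $E$ only slightly, uniformly in the flow. If the partition is fine enough, we may thus also assume that $g$ and all $\sigma_v$ are constant on cells.

Enumerate $S_n=\{\gamma_0,\dots,\gamma_{n!-1}\}$ with $\gamma_0=\mathrm{id}$. For a $v$-linked cell $K$ and $K'=f_v(K)$, define $s_v(K)$ by

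$$
g(K')^{-1}\sigma_v(K)\,g(K)=\gamma_{s_v(K)} .
$$

Since $f_v$ is injective and $f_v(t)>t$, the $v$-links form disjoint chains. So there are phases $\phi_v(K)\in\mathbb R/\mathbb Z$ with $\phi_v(K)-\phi_v(K')=s_v(K)/n!$ on all $v$-links.

These are $|\mathcal V|$ phases per cell, and they have to be produced by $|\mathcal L|$ flows. Let $m_v(K)=\int_Kq_v\,dt$. We claim that

$$
\mathbb R^{\mathcal L}\ni\zeta\mapsto\big(\zeta_v/m_v(K)\big)_{v\in\mathcal V}\in(\mathbb R/\mathbb Z)^{\mathcal V}
$$

has dense image. Otherwise Kronecker's theorem gives integers $n_v$, not all zero, with $\sum_vn_v\zeta_v/q_v=0$ for all $\zeta$. This means that, on $K$,

$$
\sum_{v:\,k\in\mathcal L_v}\frac{n_v}{q_v}=0\qquad\text{for all }k\in\mathcal L .
$$

By algebraic independence these are identities of rational functions. By Assumption 2.1-1) the sets $\mathcal L_v$, $v\in\mathcal V$, are distinct, so the denominators are pairwise non-proportional linear forms. Hence all $n_v$ vanish, a contradiction.

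Fix a small $\tau>0$. Choose $\zeta(K)$ such that $\zeta_v(K)/m_v(K)$ is within $\tau$ of $\phi_v(K)$ for all $v$. Let $\zeta:I\to\mathbb R^{\mathcal L}$ be Lipschitz, zero at the endpoints of all cells, and equal to $\zeta(K)$ on the middle part of $K$ of length $(1-\tau)|K|$. Let $x(t)\in[0,1)$ be the relative position of $t$ in its cell. For a large integer $p$ define

$$
\tilde q=q+\dot\zeta/p,\qquad\tilde g(t)=g(t)\,\gamma(p\,x(t)),
$$

where $\gamma(\cdot)$ is $1$-periodic and equals $\gamma_i$ on $[i/n!,(i+1)/n!)$. For large $p$, $\tilde q$ is a flow close to $q$.

We have $\tilde M_v=M_v$ at the endpoints of all cells. So $\tilde f_v$ still maps a $v$-linked cell $K$ onto $K'$, and $m_v(K)=m_v(K')$. For $t\in K$ and $t'=\tilde f_v(t)$, the definition of $\tilde f_v$ gives

$$
p\,x(t')=p\,x(t)+\frac{\zeta_v(t)-\zeta_v(t')}{m_v(K)} .
$$

For large $p$ and all $t$ outside a fraction $3\tau$ of $K$, the last term is within $2\tau$ of $s_v(K)/n!$ modulo $1$. The desired equation $\tilde g(t')=\sigma_v(t)\tilde g(t)$ is equivalent to

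$$
\gamma(p\,x(t'))=\gamma_{s_v(K)}\,\gamma(p\,x(t)).
$$

Up to a fraction $O(n!\,\tau)$ of $K$, this holds everywhere if $s_v(K)=0$. If $s_v(K)\neq0$, it holds up to such a fraction wherever $p\,x(t)\in[0,1/n!)$ modulo $1$. Thus correct links stay correct, and a fraction $1/n!$ of every incorrect link is repaired, with errors that vanish as $\tau\to0$. This proves (A.1).

**Step 3.** Iterating (A.1), we find a pair with arbitrarily small $E$ whose flow is arbitrarily close to the given one in $L^1$. We approximate this flow by a step function, take a fine partition from Step 1, and replace $g$ by a function that is constant on cells. These changes increase $E$ by arbitrarily little, and the lemma follows. ∎

## B. Proof of Lemma 3.4

Fix $\pi\in\mathcal R(Q)$. By (R1) and the definition of $\mathcal Q$, there is $d>0$ such that, after a change on a null set, every $\pi_t$ is carried by

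$$
Z'=\{\mathsf z\in Z\mid q_-+2d\le\mathsf q_k\le q_+-2d\text{ for all }k\}.
$$

Let $0<\eta\le\min\{1/2,d/q_+\}$. The constants $C$ below do not depend on $\eta$ or on the stage of the construction.

We fill $I$ gradually with short intervals, called *plugs*, on which the value of $\mathsf z$ is decided. A plug keeps its mass while passing through a pipe, but its duration changes. We therefore first need a distribution of durations that is almost invariant under such changes. This is the role of Maharam's extension [10].

**Step 1: Lists of plugs.** Define the temperature mismatch

$$
\beta_v(t,\mathsf z;t',\mathsf z')=\min\{1,|w_v(t,\vartheta_{v^-})-w_v(t',\vartheta'_v)|\}.
$$

For $\mathsf p=(r,\mathsf z)$ and $\mathsf p'=(r',\mathsf z')$ in $[0,1]\times Z$ put

$$
\rho=\frac{r\,\mathsf q_v}{\bar q_v(t)},\qquad\rho'=\frac{r'\mathsf q'_v}{\bar q_v(t')},\qquad c_v(t,\mathsf p;t',\mathsf p')=|\rho-\rho'|+\min\{\rho,\rho'\}\,\beta_v .
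$$

The function $c_v$ is uniformly Lipschitz in $(\mathsf p,\mathsf p')$, and $c_v\le\rho+\rho'$.

*There are $\mu\in(0,\eta]$, $n\in\mathbb N$ and measurable maps $\mathsf p_i=(r_i,z_i):I\to[0,\eta]\times Z'$, $i=1,\dots,n$, with the following two properties. For all $t$ and all Lipschitz functions $\psi$,*

$$
\Big|\frac1n\sum_ir_i(t)\psi(z_i(t))-\mu\langle\pi_t,\psi\rangle\Big|\le\eta\mu\,(\|\psi\|_\infty+\operatorname{Lip}\psi). \tag{B.1}
$$

*With $e_v(t,t')=\min_{\sigma\in S_n}\frac1n\sum_ic_v(t,\mathsf p_i(t);t',\mathsf p_{\sigma(i)}(t'))$, we have*

$$
e_v(t,\bar f_v(t))\le C\eta\mu\quad\text{for almost all }t\in\bar I_v. \tag{B.2}
$$

To see this, put $r_0=\eta e^{-1/\eta}$, and let $\lambda=c_0r^{-2}dr$ be normalized to a probability measure on $[r_0,\eta]$. Let $\mu$ be its mean. Then $c_0=\eta\mu$.

Under the measure $c_0r^{-2}dr\otimes\pi_t$ on $(0,\infty)\times Z$, the substitution $r\mapsto\rho$ shows that $(\rho,w_v(t,\vartheta_{v^-}))$ has the law

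$$
c_0\rho^{-2}d\rho\otimes\nu^{\rm in}_{v,t}.
$$

By (R2), the pair $(\rho',w_v(t',\vartheta'_v))$ at time $t'=\bar f_v(t)$ has the same law.

Now restrict $r$ and $r'$ to $[r_0,\eta]$. Both laws are unchanged for $\rho\in[\Lambda r_0,\eta/\Lambda]$. They can only decrease elsewhere, and they vanish outside $[r_0/\Lambda,\Lambda\eta]$. The part outside the first interval contributes at most $4c_0\log\Lambda$ to the mean of $\rho$, and likewise for $\rho'$. We couple the common parts identically and the remainders arbitrarily. By disintegration this gives a coupling of $\lambda\otimes\pi_t$ and $\lambda\otimes\pi_{t'}$ under which $c_v$ has mean at most $C\eta\mu$.

For large $n$, finitely many empirical measures with $n$ atoms form an $\eta\mu$-net for the probability measures on $[0,\eta]\times Z'$ in the Wasserstein-1 distance. Let $\mathsf p_1(t),\dots,\mathsf p_n(t)$ be the atoms of the first element of this net within distance $\eta\mu$ of $\lambda\otimes\pi_t$. Then (B.1) holds. The optimal transport cost for $c_v$ changes by at most $C\eta\mu$. By Birkhoff's theorem it is attained by a permutation, which proves (B.2).

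By Lemma 2.2-1), the map $q\mapsto\int_{I_v}e_v(t,f_v(t))\,dt$ is weakly continuous on $\mathcal F$. Hence $\bar q$ has a weakly open neighbourhood $\mathcal N$ on which

$$
\int_{I_v}e_v(t,f_v(t))\,dt\le C\eta\mu\qquad\text{for all }v. \tag{B.3}
$$

**Step 2: Inserting one generation of plugs.** A *stage* is a flow $q\in\mathcal N$ together with a measurable map $z:I\to Z\cup\{*\}$. The set $U=\{z=*\}$ is the undecided part. We extend $\beta_v$ by $0$ if both arguments are $*$, and by $1$ if exactly one of them is.

Fix a finite set $\Psi$ of functions on $I\times Z$ whose supremum norms and Lipschitz constants are at most $1$. To a stage we attach

$$
Y=\begin{cases}q-\bar q&\text{on }U,\\ q-\mathsf q(z)&\text{on }I\setminus U,\end{cases}\qquad
B=\sum_v\int_{I_v}q_v(t)\,\beta_v\big(t,z(t);f_v(t),z(f_v(t))\big)\,dt,
$$

$$
H_\psi=\int_U\langle\pi_t,\psi(t,\cdot)\rangle\,dt+\int_{I\setminus U}\psi(t,z(t))\,dt\qquad(\psi\in\Psi).
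$$

*For every stage there is a stage $(\tilde q,\tilde z)$ such that, with $\|\cdot\|$ the $L^2$ norm,*

$$
\begin{aligned}
\|\tilde Y\|^2&\le\|Y\|^2+C\eta\mu, &\qquad |\tilde U|&\le(1-\tfrac\mu2)|U|+C\mu(\eta+\|Y\|),\\
|\tilde H_\psi-H_\psi|&\le C\eta\mu, &\tilde B&\le B+C\mu(\eta+\|Y\|).
\end{aligned} \tag{B.4}
$$

*Preparation.* For $t\in I_v$ let $\sigma_v(t)$ be the first permutation attaining $e_v(t,f_v(t))$, and put $\sigma_v=\mathrm{id}$ elsewhere. We apply Lemma 3.3 and let $j\to\infty$ with everything else fixed.

For bounded measurable $\varphi$, the sums $\sum_K|K|^{-1}\int_K\int_K|\varphi(s)-\varphi(t)|\,ds\,dt$ over the cells tend to zero. We can therefore choose points $t_K\in K$ such that freezing $t$ at $t_K$ changes each of

$$
\bar q,\quad1_U,\quad z1_{I\setminus U},\quad\mathsf p_i,\quad\sigma_v,\quad\langle\pi_t,\psi(t,\cdot)\rangle
$$

by $o(1)$ in $L^1$. The same holds after composition with any $\Lambda$-bi-Lipschitz map. We freeze these functions, replace $q$ by $q^j$, and write $g=g^j$. By Lemma 2.2-1), this changes the quantities in (B.3) and (B.4) only by $o(1)$. Such errors are omitted below, since they are smaller than $\eta\mu$ for large $j$.

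*Construction.* Call a cell $K$ *active* if $K\subset U$ and $|Y|_\infty\le d$ on $K$. The inactive cells in $U$ have total length at most $C\|Y\|$. Cut each active cell into $n$ equal *slots*, and give the $l$-th slot the index $i=g(K)(l)$. Its plug $P$ is the initial fraction $r_i$ of the slot. On the slot we set

$$
\tilde q=q+(1_P-r_i)\big(\mathsf q(z_i)-\bar q\big),\qquad\tilde z=z_i\text{ on }P,\qquad\tilde z=*\text{ off }P .
$$

Nothing is changed on the other cells. On the slot,

$$
\tilde Y=Y+X,\qquad X=-r_i(\mathsf q(z_i)-\bar q),\qquad|X|_\infty\le d ,
$$

so $\tilde q\in\mathcal F$. The integral of the flow over each slot is unchanged. Hence $\tilde q$ converges weakly to the flow of the old stage as $j\to\infty$, and $\tilde q\in\mathcal N$ for large $j$.

*The estimates for $Y$, $U$ and $H_\psi$.* By (B.1) we have $\mu/2\le\frac1n\sum_ir_i\le2\mu$. This gives the estimate for $|\tilde U|$, and together with $r_i\le\eta$ it gives $\|X\|^2\le C\eta\mu$. By (B.1) again, the mean of $X$ over each cell is $O(\eta\mu)$. Since $Y$ is bounded and constant on cells, the estimate for $\|\tilde Y\|^2$ follows. The estimate for $\tilde H_\psi$ is (B.1) applied to $\psi-\langle\pi_t,\psi\rangle$.

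*The estimate for $B$.* Up to measure $o(1)$, the set $I_v$ is covered by $v$-linked cells $K$ with $g(K')=\sigma_v(K)g(K)$, where $K'=f_v(K)$. The map $f_v$ is affine on such a cell, and $\tilde f_v(K)=K'$. There are four cases.

1) Neither $K$ nor $K'$ lies in $U$. The contribution of $K$ is unchanged.

2) Exactly one of them lies in $U$. The old contribution is the full mass of $K$, and the new one cannot be larger.

3) Both lie in $U$, and at least one is inactive. The new contribution is at most the mass of the plugs, hence at most $C\mu|K|$. These cells contribute at most $C\mu\|Y\|$ in total.

4) Both are active. Since $\tilde M_v=M_v$ at the endpoints of slots, $\tilde f_v$ maps the $l$-th slot of $K$ onto the $l$-th slot of $K'$. If the former has index $i$, the latter has index $\sigma_v(K)(i)$. The two plugs occupy initial fractions $\tilde\rho$ and $\tilde\rho'$ of the common mass of these slots, where
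$$
\tilde\rho=r_i\,\frac{\mathsf q_v(z_i)+\tilde Y_v}{\bar q_v+Y_v}=\rho+O\big(r_i(\eta+|Y|)\big),
$$
and similarly for $\tilde\rho'$. The map $\tilde f_v$ preserves order and mass. The slot therefore contributes its mass times $|\tilde\rho-\tilde\rho'|+\min\{\tilde\rho,\tilde\rho'\}\beta_v$. By the choice of $\sigma_v$ and by (B.3), the sum over all such slots is at most $C\mu(\eta+\|Y\|)$.

This proves (B.4).

**Step 3: Passing to the limit.** We start from the stage $q=\bar q$, $z\equiv*$, for which $Y=0$ and $B=0$. After $\lceil\eta^{-1/4}/\mu\rceil$ applications of (B.4) we have

$$
\|Y\|\le C\eta^{3/8},\qquad B\le C\eta^{1/8},\qquad|U|\le t_f\exp\big(-\tfrac12\eta^{-1/4}\big)+C\eta^{3/8},
$$

and $H_\psi$ differs from $\int_I\langle\pi_t,\psi(t,\cdot)\rangle\,dt$ by at most $C\eta^{3/4}$.

Replace $*$ by a fixed point of $Z$. Let $\eta\to0$, while $\Psi$ exhausts a countable set with dense span in $C(I\times Z)$. We obtain flows $q^j$ and maps $z^j:I\to Z$ such that $z^j\to\pi$ in $\mathcal Y$, $q^j-\mathsf q(z^j)\to0$ in $L^2$, and

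$$
\int_{I_v^j}\beta_v\big(t,z^j(t);f_v^j(t),z^j(f_v^j(t))\big)\,dt\to0\qquad\text{for all }v. \tag{B.5}
$$

In particular $q^j\rightharpoonup\bar q$.

Put $u^j=\vartheta_0(z^j)$ and $\theta^j=\theta[q^j,u^j]$. We show by induction from the root that $\theta_v^j-\vartheta_v(z^j)\to0$ in measure. On $f_v^j(I_v^j)$ this follows from (2.1), (B.5) and the claim for $v^-$.

On $\{\bar M_v<V_v\}$, both $w_v(t,\theta_v^j)$ and $w_v(t,\vartheta_v(z^j))$ converge in measure to $W_v^0(V_v-\bar M_v(t))$. For the first function this follows from Lemma 2.2. For the second it holds because its limit Young measure is a Dirac measure by (R2). The remaining times have measure $o(1)$.

Thus $(q^j,\theta^j)-z^j\to0$ in measure, and $(q^j,\theta^j)\to\pi$ in $\mathcal Y$. ∎
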